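# Synthetic Controls for Poisson Counts without a Bridge Function: Nearly Root-$T$ Inference for Almost All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control (SC) methods handle nonlinear models by assuming that a confounding bridge function exists. We study the Poisson log-linear model with $r$ latent factors, a fixed number $N\ge r$ of control units and $T$ periods. For almost all SC weights this model has no bridge function, and indeed no exact moment condition. We show that inference at nearly the parametric rate is still possible.

Suppose that $r$ donors with linearly independent loadings are known and that the log rate ratio is linear in known bounded covariates. Suppose also that the factors are bounded, and not collinear with the covariates, on a positive fraction of periods. Then, for almost all weights, a minimum distance estimator recovers the weights and the treatment effect with error

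$$T^{-1/2}\exp\{(\log T)^{r/(N+1)+o(1)}\}.$$

It needs no proxies, stationarity or overlap, and its confidence set is valid in finite samples for all weights. For almost all weights in $[0,1]$ we prove a matching lower bound, including the exponent $r/(N+1)$. The exceptional weights cannot be removed: on a dense set of them, no estimator attains any polynomial rate. The results also apply to Poisson regression with interactive fixed effects in short panels.

## 1 Introduction

Synthetic control methods evaluate an intervention on one unit by comparing that unit with a combination of untreated units (Abadie et al., 2010). The usual justification is a factor model in which the treated unit's loading is a linear combination of the donors' loadings. Because donor outcomes are noisy, regression does not recover this combination when the number of donors is fixed (Ferman and Pinto, 2021).

Shi et al. (2021) solved this problem by using further control units as proxies for the factors. They extended the solution to nonlinear models through a confounding bridge: a function of the donors whose mean given the factors equals that of the untreated outcome. Counts were a main motivation, and Qiu et al. (2024) developed a doubly robust version and applied it to pneumonia data.

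The most direct factor model for counts makes every unit Poisson, with a factor structure for the log means. The SC is then a weighted geometric mean of the donors' latent intensities. When counts are small these intensities cannot be estimated, and each period adds new nuisance parameters. This is an incidental parameter problem in the sense of Neyman and Scott (1948).

Existing approaches leave the attainable precision open. With one factor and equal loadings, conditioning on the total count removes the factor (Hausman et al., 1984). Functional differencing (Bonhomme, 2012) extends this idea, but it needs an exact moment condition. Mixture likelihoods give consistency under regularity conditions (Kiefer and Wolfowitz, 1956), while Poisson mixing densities can be estimated only at logarithmic rates (Hengartner, 1997).

Parametric rates are available in broader nonlinear models when the number of measurements of each latent variable diverges (Chen et al., 2021; Feng, 2020; Deaner et al., 2025). Approximate moment conditions (Dhaene and Weidner, 2023) are closest in spirit to our work. For average effects in analytic models, Beyhum et al. (2026) need the number of measurements to grow only faster than the logarithm of the sample size. Rodriguez-Deniz and Blei (2026) formulate SC methods for exponential families. We know of no earlier polynomial rate for the Poisson model with unknown loadings, small counts and fixed $N$.

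In this paper we determine that rate. A bridge exists only when the treated loading is a nonnegative *integer* combination of the control loadings. Nevertheless, under a nondegeneracy condition and a finite-dimensional model for the log rate ratio, the error is $T^{-1/2+o(1)}$ for almost all weights, even when $N=r$. For weights in $[0,1]$ that are suitably far from rational numbers, the minimax error is

$$T^{-1/2}\exp\{\Theta(H_T)\},\qquad H_T=(\log T)^{r/(N+1)}\log\log T. \tag{1}$$

Control units outside the donor pool are therefore not required, and (1) says what each of them contributes. The arithmetic restriction is unavoidable, since weights very close to rational numbers rule out every polynomial rate.

The main step is a construction of moment conditions whose bias is at most $T^{-2}$, uniformly in the factors, and which use only counts of order $(\log T)^{r/(N+1)}$. It combines Poisson summation with an annihilating filter (Vetterli et al., 2002), built by Fejér kernel interpolation in the manner of Candès and Fernandez-Granda (2014). Related ideas appear in sampling on quasicrystals (Matei and Meyer, 2010) and in Diophantine estimates for polynomials on exponential curves (Coman and Poletsky, 2010). Our lower bounds use moment matching, as in Wu and Yang (2016).

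Section 2 states the model and shows why bridge functions fail. Section 3 gives the estimator, its rate and the lower bounds. Section 4 applies the results to short panels, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for the Euclidean, Frobenius or $\ell^2$ norm. The set $\mathbb N$ includes zero.

## 2 Review of proximal synthetic controls and their limits for counts

Unit $0$ is treated after period $T_0$, and units $1,\dots,N$ are controls. Let $f_t\in\mathbb R^r$ be latent factors and $x_t\in[-1,1]^\nu$ observed covariates. Some coordinates of $x_t$ vanish for $t\le T_0$ and describe the treatment effect. The leading case is $x_t=(1,\mathbb 1\{t>T_0\})$. Adding $\mathbb 1\{t>T_0\}t/T$ allows a trend in the effect.

**Assumption 1 (Poisson interactive fixed effects).** The counts are adapted to a filtration $(\mathcal F_t)$, and $(f_t,x_t)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the $N+1$ counts at time $t$ are independent Poisson variables with log means $\mu_i^\top f_t+c_i^\top x_t$.

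This allows any deterministic factor path, and random factors with any serial dependence. For the causal interpretation, the treatment must not affect the factors. The untreated mean is then obtained by setting the treatment coordinates of $x_t$ to zero.

**Assumption 2 (Donor pool).** A known set of $r$ control units has linearly independent loadings and zero coefficients on the treatment coordinates of $x_t$.

Let $Y_t$ be the treated unit's count and $W_t\in\mathbb N^r$ the donors' counts. Let $Z_t$ collect the other $N-r$ controls, which may be absent or subject to spillovers. Put $q=N+1-r$ and $d=N+1$.

Write $\lambda_t\in\mathbb R^r$ for the donors' log means. The log means of $(Y_t,Z_t)$ are then

$$A\lambda_t+Bx_t=\theta\xi_t,\qquad \theta=(A,B),\quad \xi_t=(\lambda_t,x_t), \tag{2}$$

with $A\in\mathbb R^{q\times r}$. The first row $\alpha$ of $A$ contains the SC weights. The entries of the first row of $B$ on the treatment coordinates are the effect parameters. In the leading case there is one such entry, the log rate ratio $\tau$, and the average treatment effect on the treated (ATT) is $(1-e^{-\tau})E[Y_t]$.

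Shi et al. (2021) assume a function of the controls with the same conditional mean as $Y_t(0)$. Let $\mathcal S$ be the set of nonnegative integer combinations of the $r$ coordinate vectors and of rows $2,\dots,q$ of $A$.

**Theorem 1 (Failure of bridge functions).** Consider model (2). In parts (a) and (b), fix $x_t$ and let $\lambda_t$ range over a nonempty open set.

(a) An integrable $h$ with $E[h(W_t,Z_t)\mid\lambda_t]=E[Y_t(0)\mid\lambda_t]$ on this set exists if and only if $\alpha\in\mathcal S$.

(b) If $A^\top j\notin\mathbb Z^r$ for all nonzero $j\in\mathbb Z^q$, no nonzero function of $(W_t,Y_t,Z_t)$ has conditional mean zero on this set.

(c) Let $A\in[0,1]^{q\times r}$ and $B=0$ be known, with $\alpha\notin\mathcal S$, and leave the treated outcomes $Y_t(1)$ unrestricted. Fix $c>0$. For large $T$, every estimator of the ATT errs by at least $T^{-c}$, with probability at least $1/3$, under some i.i.d. post-treatment factor law with intensities at most one.

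The condition in (b) holds for almost every $A$. Part (c) explains why we model the effect, as Shi et al. (2021) also do for their root-$T$ inference.

**Remark 1.** With $N=r$ and weights in the simplex, a bridge exists only if the SC is a single donor. This does not conflict with the count example of Shi et al. (2021), where a bridge can exist if the donors' means are *linear* in the factors. Theorem 1 concerns a log link shared by all units.

## 3 A minimum distance approach to SC for counts

### 3.1 Estimation and inference for the weights and the treatment effect

Let $\mathrm{Poi}(\lambda,\eta)$ be the probability mass function on $\mathbb N^d$ of independent Poisson variables with log means $(\lambda,\eta)$. Let $\mathcal P(\theta,x)$ be the set of mixtures of $\mathrm{Poi}(\lambda,A\lambda+Bx)$ over $\lambda\in\mathbb R^r$. For sequences $p=(p_t)$ and $p'=(p'_t)$ of mass functions, define

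$$\operatorname{dist}(p,p')^2=\sum_{\beta\in\mathbb N^\nu}\Big\|\frac1T\sum_{t=1}^T(x_t/2)^\beta(p_t-p'_t)\Big\|^2 .$$

In the leading case this compares the pre-treatment histograms and the post-treatment histograms.

Let $\hat p_t$ be the point mass at $(W_t,Y_t,Z_t)$. Suppose that the true parameter $\theta_0=(A_0,B_0)$ lies in $\Theta_b=\{\theta:|\theta|\le b\}$, where $b\ge1$. Set

$$J_T(\theta)=\inf\{\operatorname{dist}(\hat p,p):p_t\in\mathcal P(\theta,x_t)\text{ for all }t\}.$$

For each $\theta$ this is a convex problem. Let $\hat\theta$ minimize $J_T$ over $\Theta_b$ to within $T^{-1/2}$. For $\varepsilon\in(0,1)$, define the confidence set

$$\mathcal C_T=\{\theta\in\Theta_b:J_T(\theta)\le\rho_T\},\qquad \rho_T=\{(4/3)^\nu/(\varepsilon T)\}^{1/2}.$$

Coverage needs no further assumption. The rate needs an analogue of the rank condition in linear regression.

**Assumption 3 (Nondegeneracy).** For some $\kappa>0$, the following event $\mathcal E_T$ has probability tending to one:

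$$\frac1T\sum_{t=1}^T\mathbb 1\{|\lambda_t|\le b\}\,\xi_t\xi_t^\top\succeq\kappa I. \tag{3}$$

The pre- and post-treatment factors may have disjoint supports. The factors are unrestricted in periods with $|\lambda_t|>b$.

The rate also depends on the arithmetic of $A$. Put

$$L=\log T,\qquad k=L^{r/d},\qquad R=L^{q/d},$$

so that $kR=L$ and $H_T=k\log L$. Let $\langle y\rangle$ be the distance from $y$ to the integer lattice in the maximum norm. For $(\log L)^{-2}\le\gamma\le1$, call $A$ **$\gamma$-separated at $T$** if, for integer vectors $n$ and $j$,

$$\langle An\rangle\ge\gamma/k\quad(0<|n|\le2R),\qquad \langle A^\top j\rangle\ge\gamma/R\quad(0<|j|\le k). \tag{4}$$

**Lemma 1 (Most weights are separated).** For each $T$, the matrices in $[0,1]^{q\times r}$ that are not $\gamma$-separated have Lebesgue measure at most $C\gamma$, where $C$ depends only on $N$. Almost every $A\in\mathbb R^{q\times r}$ is $(\log L)^{-2}$-separated for all large $T$.

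**Example 1.** With one donor and no other controls, the weight $\alpha=(\sqrt5-1)/2$ satisfies $\langle n\alpha\rangle\ge1/(3|n|)$. It is $1/6$-separated for all large $T$.

**Theorem 2 (Nearly root-$T$ inference).** Let Assumptions 1 and 2 hold, with $\theta_0\in\Theta_b$.

(a) For every $T$, every $\theta_0$ and every factor process, $P(\theta_0\in\mathcal C_T)\ge1-\varepsilon$.

(b) There are $C$ and $T_*$, depending only on $(N,r,\nu,b,\kappa,\varepsilon)$, with the following property. If $T\ge T_*$ and $A_0$ is $\gamma$-separated at $T$, then with probability at least $1-\varepsilon-P(\mathcal E_T^c)$,

$$\sup_{\theta\in\mathcal C_T\cup\{\hat\theta\}}\|\theta-\theta_0\|\le T^{-1/2}\exp(CH_T/\gamma).$$

In particular, under Assumption 3 and for almost every $A_0$,

$$\|\hat\theta-\theta_0\|\le T^{-1/2}\exp\{(\log T)^{r/(N+1)+o(1)}\}$$

with probability tending to one.

Neither $\hat\theta$ nor $\mathcal C_T$ uses $\gamma$ or $\kappa$. Projecting $\mathcal C_T$ on a coordinate gives a confidence set for $\tau$ or for any weight.

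**Remark 2 (Idea of the proof).** Take one donor and no covariates. The probability of $(W,Y)=(w,j)$ is proportional to $e^{(w+\alpha j)\lambda}/(w!j!)$. An exact moment condition needs two cells with the same value of $w+\alpha j$, which is impossible for irrational $\alpha$.

However, for each $j$, a Gaussian-weighted sum over $w$ is a Riemann sum for one and the same integral. As a function of $j$, its error is a sum of rapidly decreasing waves with frequencies $n\alpha$. These frequencies do not depend on $\lambda$. One filter in $j$ therefore cancels the leading errors for all values of the factor at once. Condition (4) ensures that a short and stable filter exists.

### 3.2 Optimality and the role of arithmetic

The lower bounds hold in a small submodel. Let $G$ be the law of $\lambda$ under which the donors' intensities are independent and uniform on $(0,1)$. For known $A\in[0,1]^{q\times r}$, define $\mathcal M_T(A)$ by the following conditions.

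- $T_0=\lfloor T/2\rfloor$ and $x_t=(1,\mathbb 1\{t>T_0\})$.
- All entries of $B$ are zero except $\tau\in[0,1]$.
- The $\lambda_t$ are independent. They have law $G$ before treatment and an unknown law $G'$ afterwards, where $1/2\le dG'/dG\le3/2$.

By the law of large numbers, Assumption 3 holds uniformly over this submodel, with $b=1$ and $\kappa$ depending only on $r$.

**Theorem 3 (Matching lower bound).** There are $c>0$ and $T_*$, depending only on $(N,r)$, with the following property. If $T\ge T_*$ and $A\in[0,1]^{q\times r}$ is $\gamma$-separated at $T$, then every estimator $\hat\tau$ satisfies

$$\sup_{P\in\mathcal M_T(A)}P\big\{|\hat\tau-\tau|\ge T^{-1/2}\exp(c\gamma H_T)\big\}\ge1/3 .$$

For fixed $\gamma$, Theorems 2 and 3 give (1). With Lemma 1, they show that the exponent $r/(N+1)$ is exact for almost every $A\in[0,1]^{q\times r}$. Knowing the weights does not improve it.

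**Theorem 4 (Exceptional weights).** There is a dense $G_\delta$ subset of $[0,1]^{q\times r}$ on which the following holds. For every $A$ in this subset, every $c>0$ and every sequence of estimators,

$$\sup_{P\in\mathcal M_T(A)}P\{|\hat\tau-\tau|\ge T^{-c}\}\ge1/3\qquad\text{for infinitely many }T.$$

Hence no polynomial rate holds uniformly over any open subset of $[0,1]^{q\times r}$. The set $\mathcal C_T$ keeps its coverage at the exceptional weights and is short at typical ones.

## 4 Application: short count panels with interactive fixed effects

Now let $t=1,\dots,T$ index individuals and $i=0,\dots,N$ a fixed number of survey waves. Given all covariates and individual effects, suppose that the counts are independent Poisson variables with log means

$$\beta^\top v_{it}+\mu_i^\top f_t .$$

The bounded covariates $v_{it}$ may depend on the individual effects $f_t$, and the wave coefficients $\mu_i$ are unknown.

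Assume that $\mu_1,\dots,\mu_r$ are linearly independent. Let $x_t$ stack $v_{0t},\dots,v_{Nt}$, scaled to lie in $[-1,1]$. Then (2) holds, and $\beta$ is the coefficient of $v_{0t}$ in the first row of $B$. Under Assumption 3 and the bound $|\theta_0|\le b$, Theorem 2 shows that **$r+1$ waves suffice to estimate $\beta$ at rate $T^{-1/2+o(1)}$, for almost all wave coefficients**. By Theorem 1(b), this holds although functional differencing yields no moment condition.

## 5 Discussion

We have shown that the absence of a bridge function, or of any exact moment condition, need not prevent precise SC inference. In the Poisson log-linear model, for almost all weights, it costs only a subpolynomial factor. Additional control units reduce this factor through the exponent $r/(N+1)$.

The results have several limitations. First, the known Poisson law does the work that proxies do in the linear model. Overdispersion generated by the factors is allowed, but unknown idiosyncratic overdispersion is not. Second, the number of factors and a valid donor pool are taken as known. Third, the constants in our rate bound are large, the search over $\theta$ is not convex, and we give neither a limit distribution nor a numerical study. Fourth, the lower bounds use nonnegative weights and intensities that can approach zero. We do not know whether the factor $\exp\{\Theta(H_T)\}$ can be reduced when the factors lie in a fixed compact set. Finally, the construction uses counts that grow slowly with $T$, so it does not cover binary outcomes.

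## Supplementary Material

Constants $C$ may change from line to line. For a cell $n=(w,j)\in\mathbb N^r\times\mathbb N^q$, write $s(n)=w+A^\top j$. Factorials and powers of vectors follow multi-index conventions.

### A. Auxiliary results

**Proof of Lemma 1.** If $A$ is uniform on $[0,1]^{q\times r}$, then $An$ and $A^\top j$ are uniform modulo one for nonzero integer vectors $n$ and $j$. Since $R^r=k^q$, the probability that (4) fails is at most

$$(4R+1)^r(2\gamma/k)^q+(2k+1)^q(2\gamma/R)^r\le C\gamma .$$

To cover all $T$ with $2^m\le L<2^{m+1}$, apply the same bound with the ranges of $n$ and $j$ at $L=2^{m+1}$ and the thresholds at $L=2^m$. For $\gamma=(\log L)^{-2}$ this gives $C/m^2$. The Borel–Cantelli lemma and periodicity in $A$ finish the proof. ∎

For $y\in\mathbb R^m$, let

$$\mathcal K_D(y)=\prod_{a=1}^m\Big(\frac{\sin\pi Dy_a}{\pi Dy_a}\Big)^2 .$$

This is the Fourier transform of a probability measure on $[-2\pi D,2\pi D]^m$. On the torus $\mathbb R^m/\mathbb Z^m$, take $D$ to be an integer and replace the denominator by $D\sin\pi y_a$. The kernel is then a trigonometric polynomial of degree less than $D$ in each variable, with nonnegative coefficients that sum to one.

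**Lemma 2 (Interpolation).** Let finitely many points $y_i$ in either space be at least $\Delta$ apart in the maximum norm, and let $D\ge3\sqrt m/\Delta$. For any reals $b_i$ there are reals $c_i$ with $\sum_ic_i\mathcal K_D(y_l-y_i)=b_l$ for all $l$ and $\sum|c_i|\le2\sum|b_i|$.

*Proof.* Fix $l$. On the torus, represent differences in $[-1/2,1/2)^m$. The differences $y_i-y_l$, $i\ne l$, lie in distinct cubes $\Delta(n+[-1/2,1/2)^m)$ with $n\in\mathbb Z^m\setminus\{0\}$. On such a cube, the $a$th factor of $\mathcal K_D$ is at most $1$, and at most $(D\Delta n_a)^{-2}$ if $n_a\ne0$. Hence

$$\sum_{i\ne l}\mathcal K_D(y_i-y_l)\le\Big(1+\frac{\pi^2}{3D^2\Delta^2}\Big)^m-1\le e^{\pi^2/27}-1<\frac12 .$$

The interpolation matrix is symmetric with unit diagonal, so its inverse has $\ell^1$ operator norm at most $2$. ∎

**Lemma 3 (Moment comparison).** Let $p,p'$ be mixtures of product Poisson laws in at most $d$ coordinates, with bounded intensities. Let $\Delta_m$ be the largest absolute difference between their intensity moments of total degree $m$. Then

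$$|p-p'|_1\le\sum_m\frac{(2d)^m}{m!}\Delta_m .$$

If also $p(n)\ge e^{-d}(1+|n|_1)^{-r}/n!$ for all $n$, then

$$\chi^2(p',p)\le e^{2d}\sum_m\frac{(1+m)^r(2d)^m}{m!}\Delta_m^2 .$$

*Proof.* Expanding the exponential in the Poisson mass function gives

$$|p(n)-p'(n)|\le\frac1{n!}\sum_u\frac{\Delta_{|n+u|_1}}{u!}.$$

Also $\sum_{|n+u|_1=m}1/(n!u!)\le(2d)^m/m!$. This proves the first bound. For the second, apply Cauchy–Schwarz to the sum over $u$, using $\sum_u1/u!\le e^d$. ∎

Let $\mathcal W(\Omega)$ be the class of real functions $\psi(v)=\int e^{-i\omega\cdot v}d\varpi(\omega)$, where $\varpi$ is a complex measure on $[-\Omega,\Omega]^r$. Write $\|\psi\|_*$ for the total variation of $\varpi$. This norm bounds $|\psi|$ and is submultiplicative. Bandwidths $\Omega$ add under multiplication.

**Lemma 4 (Perturbing the factor law).** Let $\psi\in\mathcal W(\Omega)$, with $\psi(0)=0$ and $\|\psi\|_*e^{\pi r\Omega/2}\le1/2$. There is a probability law $G'$ with $1/2\le dG'/dG\le3/2$ such that, for all $s\in[0,\infty)^r$,

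$$\int e^{s\cdot\lambda}dG'=\varphi(s)\{1+\psi(\log(1+s))\},\qquad \varphi(s)=\int e^{s\cdot\lambda}dG=\prod_a\frac1{1+s_a}.$$

Here the logarithm acts coordinatewise.

*Proof.* Under $G$, the $-\lambda_a$ are independent standard exponential variables. Set

$$\frac{dG'}{dG}(\lambda)=1+\operatorname{Re}\int\prod_a\frac{(-\lambda_a)^{i\omega_a}}{\Gamma(1+i\omega_a)}\,d\varpi(\omega).$$

The density bound follows from $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. The transform follows from

$$\int_0^\infty y^{i\omega}e^{-(1+s)y}dy=\Gamma(1+i\omega)(1+s)^{-1-i\omega}.$$

Taking $s=0$ shows that $G'$ has mass one. ∎

### B. Proof of Theorem 1

We use the uniqueness of Laplace transforms: a signed measure is determined by its transform on any open set where the transform converges absolutely.

**(a)** Multiply the bridge equation by the exponential of the controls' total intensity. The left side becomes the transform of a signed measure supported on $\mathcal S$. On expanding the exponential, the right side becomes the transform of a positive measure with an atom at $\alpha$. Hence $\alpha\in\mathcal S$. Conversely, if $\alpha\in\mathcal S$, a multiple of a product of falling factorials of the control counts is a bridge.

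**(b)** A function $f$ has mean zero exactly when

$$\sum_{n=(w,j)}\frac{f(n)e^{j\cdot Bx}}{n!}\,e^{s(n)\cdot\lambda}=0 .$$

The hypothesis makes the $s(n)$ distinct, so all coefficients vanish.

**(c)** Fix a large $S$. The generators of $\mathcal S$ are nonnegative, so only finitely many $s\in\mathcal S$ have $|s|\le S$. Choose a polynomial $P(s)=\sum_\beta P_\beta(1+s)^\beta$ that vanishes on these points and has $P(\alpha)=1$. Put $C_P=\sum|P_\beta|$ and $M=\lceil3L/\log(1+S)\rceil$.

For large $T$, the function $P(s)\prod_a(1+s_a)^{-M}$ is the transform of a signed measure $\zeta$ on $(-\infty,0]^r$. Indeed, it is a linear combination of transforms of products of negated gamma laws. This measure has total variation at most $C_P$. It has mass zero because $P(0)=0$. Let $\zeta_\pm$ be its positive and negative parts, and define the probability laws

$$G_\pm=\zeta_\pm/C_P+\{1-\zeta_+(\mathbb R^r)/C_P\}\,G .$$

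Under $G_+$ and $G_-$, every moment of the control intensities differs by at most $(1+S)^{\deg P-M}=O(T^{-3})$. By Lemma 3, the laws of the control panels differ by $O(T^{-2})$ in total variation. Give both models the same pre-treatment law, and set $Y_t(1)=0$ after treatment.

The two ATTs differ by at least $2^{-rM}/C_P$. If $S$ is large enough, this exceeds $2T^{-c}$ for large $T$. Le Cam's two-point bound proves the claim. ∎

### C. Proof of Theorem 2

Let $p_t^0=\mathrm{Poi}(\lambda_t,\theta_0\xi_t)$. The vectors $\hat p_t-p_t^0$ are martingale differences in $\ell^2$, with conditional second moment at most one. Also, $x_t$ is predictable and $\sum_\beta(x_t/2)^{2\beta}\le(4/3)^\nu$. Thus

$$E\operatorname{dist}(\hat p,p^0)^2\le(4/3)^\nu/T .$$

With probability at least $1-\varepsilon$ we therefore have $\operatorname{dist}(\hat p,p^0)\le\rho_T$. This proves (a).

On that event, every $\theta\in\mathcal C_T\cup\{\hat\theta\}$ has $J_T(\theta)\le2\rho_T$. So there are $p_t\in\mathcal P(\theta,x_t)$ with $\operatorname{dist}(p^0,p)\le4\rho_T$. Part (b) follows from the next deterministic result.

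**Proposition 1.** Let $\theta,\theta_0\in\Theta_b$, let $A_0$ be $\gamma$-separated, and let (3) hold. Suppose that $p_t\in\mathcal P(\theta,x_t)$ and $\operatorname{dist}(p^0,p)\le T^{-1/4}$. For large $T$,

$$\|\theta-\theta_0\|\le\exp(CH_T/\gamma)\{\operatorname{dist}(p^0,p)+T^{-2}\}.$$

*Proof.* Write $\theta=(A,B)$ and $\delta=\|\theta-\theta_0\|$, and assume $\delta>0$.

We first record a duality bound. Let $f(n;x)=\sum_\beta f_\beta(n)x^\beta$ be finitely supported in $n$ and entire in $x$. By Cauchy–Schwarz and then Parseval's identity,

$$\Big|\frac1T\sum_t\sum_nf(n;x_t)\{p_t^0(n)-p_t(n)\}\Big|\le\Big(\sum_\beta4^{|\beta|_1}\|f_\beta\|^2\Big)^{1/2}\operatorname{dist}(p^0,p)\le\sup_{x\in\mathbb C^\nu,\,|x|\le2}\|f(\cdot;x)\|\operatorname{dist}(p^0,p). \tag{5}$$

**Step 1: a crude bound on $\delta$.** Let $\mathsf L_n$ be the Laguerre polynomials. Under Poisson intensities $m\in(0,\infty)^d$, the function

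$$y\mapsto\prod_i\binom{n_i}{y_i}(-2)^{y_i}$$

has mean $\prod_ie^{-m_i}\mathsf L_{n_i}(2m_i)$. Its $\ell^2$ norm is at most $3^{|n|_1}$.

These Laguerre functions are bounded by one and form a complete orthogonal system, with equal norms, in $L^2((0,\infty)^d)$. They are eigenfunctions of a symmetric second-order differential operator, with eigenvalues $|n|_1+d/2$ (Szegő, 1975, §§5.1, 5.7, 7.21). By repeated integration by parts, the coefficients of a smooth function with compact support in $(0,\infty)^d$ decay faster than any power of $|n|$.

Truncate the expansion at $|n|\le\sqrt L$. The smooth function then equals, up to a uniform error $O(L^{-2r-9})$, the mean of a finitely supported function of norm at most $C3^{d\sqrt L}$.

Choose a smooth compactly supported $\chi(\lambda,\eta)\ge0$ that equals one when $|\lambda|\le b$ and $|\eta|\le b(rb+\nu)$. Apply the approximation to $\chi$ times each monomial of degree at most two in $(\lambda,\eta)$. This gives a function $f$, quadratic in $x$, whose mean under $\mathrm{Poi}(\lambda,\eta)$ is

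$$\chi(\lambda,\eta)\|\eta-A\lambda-Bx\|^2+O(L^{-2r-9}).$$

The main term vanishes under each $p_t$. By (3), its average under the $p_t^0$ is at least $\kappa\delta^2$. So (5) gives $\kappa\delta^2\le CL^{-2r-9}+C3^{d\sqrt L}T^{-1/4}$. For large $T$,

$$\delta\le L^{-r-4}. \tag{6}$$

**Step 2: the filter.** By (4) and (6), the points $An$ with $n\in\mathbb Z^r$, $|n|\le R$, are at least $\gamma/(2k)$ apart on the torus. Put $z_n=\exp(2\pi iAn)\in\mathbb C^q$ and $D=\lceil6\sqrt q\,k/\gamma\rceil$.

Apply Lemma 2 and multiply the interpolant by $(z_1\cdots z_q)^D$. We obtain a polynomial $P(z)$ of degree less than $2D$ in each variable, with coefficient $\ell^1$ norm at most $2$, such that

$$P(1,\dots,1)=1,\qquad P(z_n)=0\quad(0<|n|\le R).$$

For $l=1,\dots,q$, define

$$g_l(z)=(z_l-1)P(z)^2=\sum_{j\in\{0,\dots,4D\}^q}g_{lj}z^j .$$

Then $\sum_j|g_{lj}|\le8$. Let $\ell\in\mathbb R^q$ satisfy $4qD|\ell|\le1$. With products and exponentials taken coordinatewise, Taylor's theorem gives

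$$g_l(e^\ell)=\ell_l+O(D^2\|\ell\|^2),\qquad g_l(z_ne^\ell)=O(D^2\|\ell\|^2)\quad(0<|n|\le R). \tag{7}$$

**Step 3: the moment function.** Put

$$h=\lceil200k+8qbD\rceil,\qquad\sigma^2=h/R .$$

Then $k\le h\le Ck/\gamma$, and $h\log h\le CH_T/\gamma=o(L)$. Also $|A^\top j|\le h/2$ for $|j|\le4D$, and

$$e^{-hR/64}\le T^{-3}. \tag{8}$$

For large $T$, each of $D$, $h$, $R$, $\sigma^2$ and $\sigma^{-2}$ is at most $L$.

Let $F$ be the density of $N(h\mathbf 1,\sigma^2I_r)$. Its Laplace transform is

$$Q(\zeta)=\exp(h\mathbf 1\cdot\zeta+\sigma^2\zeta\cdot\zeta/2),\qquad\zeta\in\mathbb C^r .$$

Let $U=(U_A,U_B)=(\theta_0-\theta)/\delta$, and set

$$F_l(u;x)=(U_Bx)_lF(u)-(U_A\nabla F(u))_l .$$

The Laplace transform of $F_l$ in $u$ is $(U_A\zeta+U_Bx)_lQ(\zeta)$.

For $w\in\{0,\dots,2h\}^r$ and $j\in\{0,\dots,4D\}^q$, define

$$f(w,j;x)=w!\,j!\,e^{-j\cdot Bx}\sum_l\operatorname{Re}(g_{lj})\,F_l(w+A^\top j;x).$$

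Set $f=0$ on all other cells. For complex $|x|\le2$,

$$|f(w,j;x)|\le e^{Ch\log h}\exp\Big(-\frac{\|w+A^\top j-h\mathbf 1\|^2}{4\sigma^2}\Big),\qquad\|f(\cdot;x)\|\le e^{Ch\log h}. \tag{9}$$

**Step 4: the mean of $f$.** We claim that for all $\xi=(\lambda,x)\in\mathbb R^r\times[-1,1]^\nu$,

$$|Ef|\le T^{-2}\quad\text{under }\mathrm{Poi}(\lambda,\theta\xi), \tag{10}$$

$$Ef\ge\mathbb 1\{|\lambda|\le b\}\,e^{-Ch}\delta\|U\xi\|^2-T^{-2}\quad\text{under }\mathrm{Poi}(\lambda,\theta_0\xi). \tag{11}$$

*Case $|\lambda|>R/4$.* Suppose that some $\lambda_a>R/4$. Since $R\ge L^{1/d}$, for large $T$,

$$P(W_a\le2h)\le(2h+1)\exp(2h\lambda_a-e^{\lambda_a})\le T^{-3}.$$

Suppose instead that some $\lambda_a<-R/4$. Then $P(W_a\ge h/4)\le e^{-hR/16}\le T^{-3}$. On cells with $w_a<h/4$, the Gaussian factor in (9) is at most $e^{-hR/64}$.

In both situations $|Ef|\le e^{Ch\log h}T^{-3}\le T^{-2}$, whatever the other intensities are. Since $b\le R/4$ for large $T$, both claims hold.

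*Case $|\lambda|\le R/4$.* Write the log means of $(Y,Z)$ as $\theta\xi+\ell$. Here $\ell=0$ for (10) and $\ell=\delta U\xi$ for (11). By (6), $4qD|\ell|\le1$. Let $\Lambda$ be the total intensity of all $d$ units. Then

$$Ef=e^{-\Lambda}\operatorname{Re}\sum_{l,j}g_{lj}e^{j\cdot\ell}\sum_{w\in\{0,\dots,2h\}^r}F_l(w+A^\top j;x)\,e^{(w+A^\top j)\cdot\lambda}. \tag{12}$$

Since $\sigma^2|\lambda|\le h/4$,

$$e^{-\Lambda}Q(\lambda)\le\prod_a\exp\{2h\max(\lambda_a,0)-e^{\lambda_a}\}\le e^{Ch\log h}. \tag{13}$$

We extend the inner sum in (12) to $\mathbb Z^r$. We have $F(u)e^{u\cdot\lambda}=Q(\lambda)F(u-\sigma^2\lambda)$, and each added point $u=w+A^\top j$ satisfies $|u-\sigma^2\lambda-h\mathbf 1|\ge h/4$. Split the Gaussian exponent into two equal parts. One part contributes at most $e^{-hR/64}$. The other, with the polynomial factors in $F_l$, sums to at most $L^C$ over any shifted lattice. The added terms therefore total at most $Q(\lambda)L^Ce^{-hR/64}$.

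Poisson summation gives

$$\sum_{w\in\mathbb Z^r}F_l(w+A^\top j;x)e^{(w+A^\top j)\cdot\lambda}=\sum_{n\in\mathbb Z^r}z_n^j\,(U\xi-2\pi iU_An)_l\,Q(\lambda-2\pi in).$$

Here $|Q(\lambda-2\pi in)|=Q(\lambda)e^{-2\pi^2\sigma^2\|n\|^2}$. By the same splitting, the terms with $|n|>R$ total at most $Q(\lambda)L^Ce^{-\pi^2hR}$.

Summing over $j$ and using (8) and (13), we find that, up to an error of at most $T^{-2}$,

$$Ef=e^{-\Lambda}\operatorname{Re}\sum_{|n|\le R}Q(\lambda-2\pi in)\sum_l(U\xi-2\pi iU_An)_l\,g_l(z_ne^\ell). \tag{14}$$

If $\ell=0$, every term vanishes by (7). This proves (10).

If $\ell=\delta U\xi$, then (7) and $\|U\xi\|\le CR$ show that the right side of (14) equals

$$e^{-\Lambda}Q(\lambda)\,\delta\|U\xi\|^2\{1+O(R^{r+1}D^2\delta)\}.$$

By (6), the last factor is at least $1/2$ for large $T$. If $|\lambda|\le b$, then $e^{-\Lambda}Q(\lambda)\ge e^{-Ch}$. This proves (11).

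**Step 5: conclusion.** Bound (10) also holds for mixtures, and hence for each $p_t$. Average (11) over $t$ and use (3) with $\|U\|=1$. Then (5) and (9) give

$$\kappa e^{-Ch}\delta-2T^{-2}\le e^{Ch\log h}\operatorname{dist}(p^0,p).$$

Since $h\log h\le CH_T/\gamma$, the proposition follows. ∎

The last statement of Theorem 2 follows by taking $\gamma=(\log L)^{-2}$, applying Lemma 1, and letting $\varepsilon$ be arbitrarily small.

### D. Proof of Theorem 3

Let $K=\lfloor c_1\gamma k\rfloor$ for a small constant $c_1\in(0,1]$. Then $\log K\asymp\log L$ and $K\log K=o(L)$. Put

$$\delta=T^{-1/2}K^{K/4}=T^{-1/2+o(1)}.$$

We compare the model with $\tau=0$ and post-treatment factor law $G$ to a model with $\tau=\delta$ and law $G'$. Let $p$ and $p'$ be their one-period post-treatment laws. If $G'$ comes from Lemma 4, the intensity moments indexed by $n=(w,j)$ differ by

$$\varphi(s(n))\Big[e^{j_1\delta}\{1+\psi(\log(1+s(n)))\}-1\Big]. \tag{15}$$

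For $|n|_1\le K$, the points $s(n)$ lie in $[0,K]^r$. By the second part of (4), they are at least $\gamma/R$ apart. The points $\log(1+s(n))$ are therefore at least $\gamma/\{R(K+1)\}$ apart.

Lemma 2 gives $\psi\in\mathcal W(\Omega)$ with

$$\psi(\log(1+s(n)))=e^{-j_1\delta}-1\qquad(|n|_1\le K),$$

$$\Omega=6\pi\sqrt r\,R(K+1)/\gamma\le12\pi\sqrt r\,c_1L,\qquad\|\psi\|_*\le2(K+1)^{d+1}\delta .$$

In particular, $\psi(0)=0$. Choose $c_1$ so that $e^{\pi r\Omega/2}\le T^{1/4}$. Then Lemma 4 applies for large $T$.

By (15), $\Delta_m=0$ for $m\le K$. For $m>K$,

$$\Delta_m\le e^{m\delta}(m\delta+\|\psi\|_*)\le C^m\delta .$$

Under $p$ all intensities are at most one, so

$$p(n)\ge e^{-d}\varphi(s(n))/n!\ge e^{-d}(1+|n|_1)^{-r}/n! .$$

Lemma 3 now gives

$$T\chi^2(p',p)\le T\delta^2\frac{C^K}{K!}=\frac{C^KK^{K/2}}{K!}\longrightarrow0 .$$

The total variation distance between the two full-sample laws thus tends to zero. By Le Cam's bound, for large $T$ every estimator errs by at least $\delta/2$, with probability at least $1/3$, under one of them. Finally, $\delta/2\ge T^{-1/2}\exp(c\gamma H_T)$ for a suitable $c>0$. ∎

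### E. Proof of Theorem 4

Fix an integer $a\ge1$ and a rational matrix $A_*\in(0,1)^{q\times r}$ with common denominator $m_0$. Constants may depend on both. Put

$$\rho=T^{-1/a},\qquad\delta=\rho^2,\qquad M=4a,\qquad K=\lceil4L/\log L\rceil .$$

Obtain $A$ by adding $\rho$ to the $(1,1)$ entry of $A_*$. For $|n|_1\le K$, the first coordinate of $s(n)$ is $u+j_1\rho$, for some

$$u\in\mathcal U=m_0^{-1}\mathbb Z\cap[0,K].$$

We construct a function $\psi$ of the first coordinate only that makes (15) very small.

The points $v_u=\log(1+u)$, $u\in\mathcal U$, are at least $1/\{m_0(K+1)\}$ apart. Lemma 2 gives functions $\chi_u\in\mathcal W(CK)$ with $\|\chi_u\|_*\le2$ and $\chi_u(v_{u'})=\mathbb 1\{u=u'\}$. Their derivatives are bounded by $CK$.

Let $P_u$ be the Taylor polynomial at zero, of degree $M-1$, of

$$z\mapsto\exp\{-\rho(1+u)(e^{\arcsin z}-1)\}-1 . \tag{16}$$

This function is analytic and bounded by $CK\rho$ on the disc $|z|\le1/2$. Define

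$$\psi(v)=\sum_{u\in\mathcal U}\big[1-\{1-\chi_u(v)^M\}^M\big]\,P_u(\sin(v-v_u)).$$

Then $\psi(0)=0$, $\psi\in\mathcal W(CK)$ and $\|\psi\|_*\le CK^2\rho$. Since $e^{CK}=T^{o(1)}$, Lemma 4 applies for large $T$.

Take $v=\log(1+u+j_1\rho)$ with $j_1\le K$, so that $|v-v_u|\le K\rho$. The square bracket with index $u$ is $1+O((K^2\rho)^M)$, and every other bracket is $O((K^2\rho)^M)$. At $z=\sin(v-v_u)$, the function (16) equals $e^{-j_1\delta}-1$. Its Taylor remainder there is $O((K\rho)^M)$.

As $\rho^M=T^{-4}$, formula (15) gives $\Delta_m\le T^{-4+o(1)}$ for $m\le K$. For $m>K$ we have $\Delta_m\le C^m$. Since $C^K/K!=T^{-4+o(1)}$, Lemma 3 yields $|p-p'|_1\le T^{-4+o(1)}$. The two full-sample laws are therefore asymptotically indistinguishable, although their effects differ by $T^{-2/a}$.

Let $O_a$ be the set of $A\in[0,1]^{q\times r}$ with the following property: for some $T\ge a$ and some admissible $G'$, the sample laws for $(0,G)$ and $(T^{-2/a},G')$ are less than $1/3$ apart in total variation. For fixed $T$ and $G'$ this distance is continuous in $A$, so $O_a$ is open. The construction above shows that $O_a$ is dense.

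By Baire's theorem, $\bigcap_aO_a$ is a dense $G_\delta$ set. For $A$ in this set and each $a$, Le Cam's bound gives an error of at least $T^{-2/a}/2$, with probability at least $1/3$, at some $T\ge a$. Letting $a\to\infty$ proves the theorem. ∎
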